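# Sharp limits on the pointwise accuracy of B-spline estimation in varying coefficient models with correlated errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** The generalized least squares B-spline estimator of a varying coefficient model is known to attain the optimal $L_2$ rate. We determine how far this extends to pointwise and uniform loss. The error covariance is known and stationary, with spectral density bounded away from zero and infinity. The regressors are strictly exogenous and satisfy the usual density, moment and mixing conditions. With $K=o(n^{1/3})$ basis functions and Hölder smoothness $d$, the bias can be of order $K^{\kappa-d}$ instead of $K^{-d}$. If the data have mixing coefficients $O(l^{-a})$, $a>2$, and the errors have $q\ge2$ moments, the worst-case exponent is exactly $\{1-a(1-2/q)\}_+/(2a+2)$. For $d\ge2/3$, we construct models in which every deterministic choice of $K\to\infty$ leaves the worst-case pointwise error polynomially larger than that of ordinary least squares. If the mixing rate is imposed on the regressors only, these models can have Gaussian errors. In that setting, a covariance preserves the usual pointwise bound for all admissible designs and sequences $K$ if and only if it is absolutely summable.

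**Keywords:** varying coefficient models; B-spline estimation; generalized least squares; lower bounds; strong mixing

**Mathematics Subject Classification:** 62G08, 62G20, 62M10, 65D07

## 1. Introduction

Varying coefficient models [1] let the effect of a regressor change smoothly with a threshold variable, and they are widely used for nonlinear time series [2]. A fitted coefficient curve is usually read at particular values of that variable. Its pointwise and uniform accuracy therefore matter as much as its integrated error.

We consider the model

$$Y_t=\mathbf X_t^\top\boldsymbol\beta(U_t)+\epsilon_t,\qquad t=1,\dots,n,\tag{1.1}$$

where $\mathbf X_t\in\mathbb R^p$, $U_t\in[0,1]$, and $\boldsymbol\epsilon=(\epsilon_1,\dots,\epsilon_n)^\top$ has covariance matrix $\mathbf V$. Huang and Shen [3] and Lai et al. [4] obtained $L_2$ rates for ordinary least squares (OLS) splines. Montoril et al. [5] and Liu and Yin [6] treated correlated errors by generalized least squares (GLS). Theorem 3.1 of [6] bounds the $L_2$ error by $O_p(\sqrt{K/n}+K^{-d})$. Its only explicit requirement on $\mathbf V$ is that the eigenvalues stay away from zero and infinity.

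For unweighted regression splines the same order holds at each point, and uniformly up to a logarithm. See Zhou et al. [7], Huang [8] and, for mixing regressors, Chen and Christensen [9]. Weighted splines are not local, as Welsh et al. [10] observed for longitudinal data. Nevertheless, Zhu et al. [11] showed for such data that the asymptotic bias of regression splines does not depend on the working correlation. For weighted random forests, Young and Bühlmann [12] control the pointwise bias by assuming diagonally dominant weights with bounded absolute row sums. Neither independent clusters nor bounded row sums are available in [6], where the $L_2$ theory bounds the pointwise bias only by $K^{1/2-d}$.

We show that the worst-case bias lies between $K^{-d}$ and $K^{1/2-d}$, and we find its exponent. Take the conditions of [6], in the form stated in Sections 2 and 3.1, with mixing rate $l^{-a}$ and $q$ error moments. Then the number of derivatives that GLS can lose is exactly

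$$\kappa^*=\frac{\{1-a(1-2/q)\}_+}{2(a+1)}.\tag{1.2}$$

This is always below $1/6$ and can be arbitrarily close to it. The loss occurs with a uniformly distributed threshold variable, bounded joint densities, and $\mathbf V$ arbitrarily close to the identity. We also give a lower bound for each individual covariance. To our knowledge, neither the polynomial loss nor its dependence on the mixing rate has been established before.

Section 2 recalls the estimator and Section 3 states the results. Section 4 constructs the examples, which are discussed in Section 5. Section 6 concludes, and the Appendix contains the proofs.

## 2. Estimation method

Let $\mathcal D_n$ be the $\sigma$-field generated by $(\mathbf X_t,U_t)$, $1\le t\le n$. We assume throughout that
$$\mathbb E(\boldsymbol\epsilon\mid\mathcal D_n)=0,\qquad \mathbb E(\boldsymbol\epsilon\boldsymbol\epsilon^\top\mid\mathcal D_n)=\mathbf V,$$
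with $\mathbf V$ known. The proof of Lemma 2 in [6] also conditions on the whole design. This strict exogeneity excludes lagged responses as regressors.

Let $B_1,\dots,B_K$ be the normalized B-splines of order $r$ on $[0,1]$ with equally spaced knots. Let $\mathbf Z_t$ have entries $X_{tj}B_k(U_t)$, and put $\mathbf Z=(\mathbf Z_1,\dots,\mathbf Z_n)^\top$ and $\mathbf W=\mathbf V^{-1}$. The GLS estimator is

$$\hat{\mathbf b}=(\mathbf Z^\top\mathbf W\mathbf Z)^{-1}\mathbf Z^\top\mathbf W\mathbf Y,\qquad\hat\beta_j(u)=\sum_{k=1}^K\hat b_{jk}B_k(u).\tag{2.1}$$

If $\mathbf Z$ lacks full column rank, the estimator is undefined and we count its error as infinite. We write $\mathrm{Bias}(u)=\mathbb E\{\hat{\boldsymbol\beta}(u)\mid\mathcal D_n\}-\boldsymbol\beta(u)$.

## 3. Asymptotic property

The conditions are numbered as in [6]. In (C2) we include the lower bound on the density that Lemma 1 of [6] needs. Since mixing coefficients are monotone, the existence of $a$ in (C6) is equivalent to the summability condition used in [2, 6].

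### 3.1. Assumptions

- **(C1)** $\mathbf V=(\gamma_{s-t})$, where the $\gamma_l$ are the Fourier coefficients of a fixed even function $f$ with $0<\inf f\le\sup f<\infty$.
- **(C2)** The density of $U_t$ lies between two positive constants on $[0,1]$.
- **(C3)** $c\mathbf I\preceq\mathbb E(\mathbf X_t\mathbf X_t^\top\mid U_t)\preceq C\mathbf I$ for some constants $c,C>0$.
- **(C4)** One constant bounds the conditional densities of $U_0$ given $\mathbf X_0$, and of $(U_0,U_l)$ given $(\mathbf X_0,\mathbf X_l)$ for all $l\ge1$.
- **(C5)** Each $\beta_j$ lies in the unit Hölder ball $\mathcal H_d$ and may depend on $n$. Here $d>1/2$ and $r\ge d+1/2$ are fixed.
- **(C6)** $\{\mathbf X_t,U_t\}$ is strictly stationary with strong mixing coefficients $\alpha(l)=O(l^{-a})$, where $a>2(\delta-1)/(\delta-2)$ for some $\delta>2$.
- **(C7)** $\mathbb E|\mathbf X_t|^{2\delta}<\infty$.

For bounded regressors, every $a>2$ is allowed. Liu and Yin impose the mixing condition on the responses too, which amounts to the following.

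- **(C6′)** Condition (C6) holds for $\{\epsilon_t,\mathbf X_t,U_t\}$.

### 3.2. Theoretical results

Let $w_l$ be the Fourier coefficients of $w=1/f$, and let $\bar w_l=n^{-1}\sum_tW_{t,t+l}$, with $\bar w_l=0$ for $|l|\ge n$. Put

$$S(x)=\sum_{1\le l\le x}|w_l|,\qquad\eta_n^2=\sum_{l\in\mathbb Z}(\bar w_l-w_l)^2,\qquad L=K^{1/(a+1)}.$$

Lemma 1 shows that $\eta_n\to0$. The upper bound uses the growth condition

$$K\to\infty,\quad\text{and}\quad K=o(n^{2/5})\ \text{ or, for bounded }\mathbf X_t,\ K=o(n^{1/2}),\tag{3.1}$$

which is weaker than the condition $K^3/n\to0$ of [6]. We measure the decay of the covariances by

$$\sum_{l>m}\gamma_l^2=O(m^{-\mu}),\quad0\le\mu<1,\qquad\text{and put}\quad\kappa=\frac{1-\mu}{2(a+1)}.\tag{3.2}$$

The case $\mu=0$ follows from (C1).

**Theorem 3.1:** Assume (C1)–(C7) and (3.1). Then, for every $u\in[0,1]$,

$$\|\mathrm{Bias}\|_\infty=O_p(\Lambda K^{-d}),\qquad|\hat{\boldsymbol\beta}(u)-\boldsymbol\beta(u)|=O_p\big(\sqrt{K/n}+\Lambda K^{-d}\big),$$

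where one may take

(i) $\Lambda=K^\kappa$, if (3.2) holds;

(ii) $\Lambda=1$, if $\sum_l|\gamma_l|<\infty$;

(iii) $\Lambda=1+\sqrt L\,\eta_n+\sum_{l\ge1}|w_l|\min\{1,(L/l)^{3/4}\}$, if the design is absolutely regular with coefficients $O(l^{-a})$.

If $\boldsymbol\epsilon$ is Gaussian given $\mathcal D_n$, then also $\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_\infty=O_p(\sqrt{K\log K/n}+\Lambda K^{-d})$.

**Remark 1.** The true covariance enters the proof, other than through $\mathbf W$, only by the bound $\|\mathbf V\|=O(1)$. The theorem therefore also holds when $\mathbf W$ is the inverse of a working covariance satisfying (C1), with $\Lambda$ computed from that covariance. In particular, $\Lambda=1$ for OLS and for any fixed stationary autoregressive working model.

The lower bounds concern the interior point $u_0=1/8$.

**Theorem 3.2:** Let $f$ satisfy (C1) and let $a>2$. There is a design with $p=1$ and $X_t\equiv1$, not depending on $n$ or $K$, which satisfies (C2)–(C4), (C6) and (C7) and is absolutely regular with coefficients $O(l^{-a})$. There are also constants $c,C>0$ and functions $\beta^{(K)}\in\mathcal H_d$, vanishing on $[0,1/2]$, with the following property. If $\beta=\beta^{(K)}$, $K\to\infty$ and $K^3/n\to0$, then with probability tending to one

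$$\mathrm{Bias}(u_0)\ge K^{-d}\big\{c\,S(L)-C(1+\sqrt L\,\eta_n)\big\}.$$

**Corollary 3.1:** Fix $f$ satisfying (C1) and $a>2$. The bound $|\hat{\boldsymbol\beta}(u_0)-\boldsymbol\beta(u_0)|=O_p(\sqrt{K/n}+K^{-d})$ holds for all models satisfying (C2)–(C7) and all sequences $K\to\infty$ with $K^3/n\to0$ if and only if $\sum_l|\gamma_l|<\infty$.

The next theorem shows that Theorem 3.1(i) is attained, and that changing $K$ does not remove the loss.

**Theorem 3.3:** Let $a>2$, $q\ge2$, $a(1-2/q)<\mu<1$ and $\tau>0$, and put $d'=d-\kappa$. There is a spectral density $f$ with $1\le f\le1+\tau$ that satisfies (3.2), and an error process with this spectral density and $\mathbb E|\epsilon_t|^q<\infty$. The errors are independent of the design of Theorem 3.2, and (C6′) holds. For $\beta=\beta^{(K)}$ and any deterministic sequence $K\to\infty$, there is $c>0$ such that:

(i) if $K^2/n\to0$, then $\mathbb P\{\mathrm{Bias}(u_0)\ge cK^{\kappa-d}\}\to1$;

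(ii) if $d'>1/2$, then $\liminf_n\mathbb P\{|\hat\beta(u_0)-\beta(u_0)|\ge cn^{-d'/(2d'+1)}\}\ge1/2$;

(iii) if $d'>1/2$, then $\mathbb P\{\|\hat\beta-\beta\|_\infty\ge c(\log n/n)^{d'/(2d'+1)}\}\to1$.

Statements (i)–(iii) also hold for Gaussian errors that have spectral density $f$ and are independent of the design.

**Corollary 3.2:** Fix $a>2$ and $q\ge2$. Consider all models satisfying (C1)–(C7), (C6′) and $\mathbb E|\epsilon_t|^q<\infty$, and all sequences $K\to\infty$ with $K^3/n\to0$. The infimum of the numbers $x\ge0$ for which $\|\mathrm{Bias}\|_\infty=O_p(K^{x-d})$ always holds is the exponent $\kappa^*$ in (1.2).

## 4. Extremal examples

**Example 4.1 (the design).** Take a nonzero smooth function $\Psi$ with support inside $(0,1/2)$, and extend it by $\Psi(u+1/2)=-\Psi(u)$. Scale it so that $\psi=\Psi^{(r)}$ satisfies $|\psi|\le1$. Let $M$ be a power of two. For integers $j\ge j_0\ge4$, define

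$$\psi_j(u)=\psi(M2^ju)\mathbf 1\{u>1/2\},\qquad L_j=2^{j/(a+1)},$$
$$I_j=u_0+[2^{-j},2^{1-j}),\qquad\phi_j(u)=\mathbf 1_{I_j}(u)-\mathbf 1_{I_j}(1/2-u).$$

The $\phi_j$ are nonzero on disjoint subsets of $[0,1/2]$.

Let $\xi_t$, $t\in\mathbb Z$, be independent and uniform on $[0,1]$. Say that $s$ *reaches* $t$ if $\phi_j(\xi_s)\ne0$ and $1\le t-s\le L_j$ for some $j$. If exactly one $s$ reaches $t$, put, with the corresponding $j$,

$$\theta_t(u)=\tfrac12\phi_j(\xi_s)\operatorname{sgn}(w_{t-s})\psi_j(u).\tag{4.1}$$

Otherwise put $\theta_t=0$. Define $U_t$ by $\int_0^{U_t}\{1+\theta_t(u)\}\,du=\xi_t$.

Finally, let $J$ be the least integer with $2^J\ge C_0K$, and set

$$\beta^{(K)}=h_K\sum_{j\ge J}2^{-r(j-J)}\psi_j,\qquad h_K=c_0(M2^J)^{-d}.\tag{4.2}$$

The constants $j_0$, $C_0\ge1$, $c_0$ and $M$ are fixed in the proof of Lemma 4.

**Example 4.2 (the errors).** Choose $0<\nu<\mu/2$ with $\mu-\nu>a(1-2/q)$. Let $Q$ be a large power of two, and let $m$ range over $Q,Q^2,\dots$. For each $m$, let $k$ be the largest power of two not exceeding $m^{\mu-2\nu}$, and put $N=m/k\ge4$. The Rudin–Shapiro construction [13] provides signs for which

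$$R_N(\omega)=(2N)^{-1/2}\sum_{l=N}^{2N-1}\pm\cos l\omega$$

satisfies $|R_N|\le1$. With the Fejér kernel $F_k(\omega)=k^{-1}|\sum_{l=0}^{k-1}e^{il\omega}|^2$, define

$$P_m(\omega)=F_k(\omega)R_N(k\omega),\qquad f_m=\frac{F_k+P_m}{km^{\nu}},\qquad f=1+\sum_mf_m.\tag{4.3}$$

Each $f_m$ is an even, nonnegative trigonometric polynomial of degree below $2m$. By the Fejér–Riesz theorem, $f_m=|\sum_{l=0}^{2m-1}c_{ml}e^{il\omega}|^2$ with real $c_{ml}$.

Let $\zeta_{0t}$ and $\zeta_{mt}$ be standard normal, and let $\chi_{mt}$ be Bernoulli with mean $m^{-a-1}$. All these variables are independent of each other and of the design. Put

$$\sigma_{mt}^2=m^a\sum_{i=0}^{m-1}\chi_{m,t-i},\qquad\epsilon_t=\zeta_{0t}+\sum_m\sum_{l=0}^{2m-1}c_{ml}\,\sigma_{m,t-l}\,\zeta_{m,t-l}.\tag{4.4}$$

Rudin–Shapiro polynomials are a classical source of bounded functions whose Fourier series are far from absolutely convergent. Superposing rarely active layers to obtain fast mixing is also a known device; compare Herrndorf [14].

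## 5. Results for the examples and discussion

Table 1 combines Theorems 3.1 and 3.3 with Remark 1. It requires $d'>1/2$, which holds whenever $d\ge2/3$. The GLS entries are exact orders and the OLS entries are upper bounds.

**Table 1.** Worst-case errors over $\mathcal H_d$ in the examples, with the best deterministic $K\to\infty$.

| Estimator | Error at $u_0$ | Uniform error (Gaussian errors) |
|---|---|---|
| GLS with the true $\mathbf V$ | $n^{-d'/(2d'+1)}$ | $(\log n/n)^{d'/(2d'+1)}$ |
| OLS | $n^{-d/(2d+1)}$ | $(\log n/n)^{d/(2d+1)}$ |

The loss also affects inference. The usual undersmoothing condition is $n/K^{2d+1}\to0$. If it holds but $n/K^{2d'+1}\to\infty$, then in the examples $\sqrt{n/K}\{\hat\beta(u_0)-\beta(u_0)\}\to\infty$ in probability. Intervals of width $O_p(\sqrt{K/n})$ around $\hat\beta(u_0)$ then have coverage tending to zero.

Informally, GLS corrects each observation by a weighted sum of the other residuals, and those residuals contain approximation error. In Example 4.1, a visit within about $1/K$ of $u_0$ aligns the next $L$ approximation errors with the signs of the weights. They add up to $K^{-d}S(L)$. Such episodes occupy a fraction $L/K$ of the time, and the mixing condition allows $L/K\asymp L^{-a}$. This explains the choice $L=K^{1/(a+1)}$.

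For absolutely regular designs, Theorem 3.2 is nearly sharp for each covariance. Let $\sigma=\limsup_{x\to\infty}\log\{1+S(x)\}/\log x$, which is at most $1/2$. The series in Theorem 3.1(iii) is $O(L^{\sigma'})$ for every $\sigma'>\sigma$. Apart from the term $\sqrt L\,\eta_n$, the two bounds thus have the same upper growth exponent $\sigma/(a+1)$ in $K$.

Under (C6′), there is no loss when $a(1-2/q)>1$, by Lemma 1(d) and Theorem 3.1(ii). This is the threshold in Ibragimov's central limit theorem [15], and four error moments always suffice. The Gaussian version of Theorem 3.3 consequently satisfies (C6) but not (C6′).

## 6. Conclusions

Under the conditions of Sections 2 and 3.1, the $L_2$ theorem for GLS splines does not extend to pointwise loss at the same rate. The exact worst-case loss of smoothness is (1.2). Absolute summability of the covariances is the weakest condition on $f$ that excludes a loss for all admissible designs and sequences $K$. These lower bounds concern GLS with known $\mathbf V$ and deterministic $K$. Estimated covariances, data-driven knots and lagged responses are not treated.

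## Appendix

### A. Proof of the main results

**Notation:** The symbols $\lesssim$ and $\asymp$ hide constants independent of $n$, $K$ and $\boldsymbol\beta$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The inner product $\langle\cdot,\cdot\rangle$ is Euclidean for vectors and that of $L_2[0,1]$ for functions. Integrals over frequencies use $d\omega/2\pi$ on $[-\pi,\pi]$.

We use four published results.

*Splines* [16]. For $g=\sum_kc_kB_k$, we have $\|g\|_\infty\asymp\max|c_k|$, $\|g\|_2^2\asymp\sum c_k^2/K$ and $\|g'\|_\infty\lesssim K\|g\|_\infty$. Every element of $\mathcal H_d$ is uniformly within $O(K^{-d})$ of a spline.

*Band matrices* [17]. If a positive definite matrix has bounded bandwidth and eigenvalues between two positive constants, the entries of its inverse decay exponentially away from the diagonal, uniformly in the dimension. By (C2) and (C3), this applies to $K\mathbf G$, where $\mathbf G=\mathbb E\mathbf Z_t\mathbf Z_t^\top$ is ordered by the spline index.

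*Covariance inequality* [18, 19]. If $\xi$ and $\zeta$ take values in a Hilbert space and their $\sigma$-fields have strong mixing coefficient $\alpha$, then

$$|\mathbb E\langle\xi,\zeta\rangle-\langle\mathbb E\xi,\mathbb E\zeta\rangle|\le C\alpha^{1-1/q_1-1/q_2}\|\xi\|_{L^{q_1}}\|\zeta\|_{L^{q_2}}.\tag{A.1}$$

Here $q_1,q_2\in(1,\infty]$, $1/q_1+1/q_2<1$, and $C$ is an absolute constant.

*Coupling* [20]. If the absolute regularity coefficient of $\xi$ and $\zeta$ is at most $\varepsilon$, there is a copy of $\zeta$ that is independent of $\xi$ and differs from $\zeta$ with probability at most $\varepsilon$. Conversely, if $\zeta$ differs with probability at most $\varepsilon$ from some variable independent of $\xi$, the triangle inequality shows that the coefficient is at most $2\varepsilon$.

For vector functions $\mathbf g$ and $\mathbf h$, define

$$A(\mathbf g,\mathbf h)=\frac1n\sum_{s,t}W_{st}\,\mathbb E\{\mathbf X_s^\top\mathbf g(U_s)\,\mathbf X_t^\top\mathbf h(U_t)\}=\sum_l\bar w_l\,\mathbb E\{\mathbf X_0^\top\mathbf g(U_0)\,\mathbf X_l^\top\mathbf h(U_l)\}.$$

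By (C1)–(C3), $A(\mathbf g,\mathbf g)\asymp\|\mathbf g\|_2^2$. Let $\tilde{\boldsymbol\beta}$ be the $A$-orthogonal projection of $\boldsymbol\beta$ onto the splines, and put $\boldsymbol\Delta=\boldsymbol\beta-\tilde{\boldsymbol\beta}$. Then

$$A(\mathbf g,\boldsymbol\Delta)=0\ \text{ for all splines }\mathbf g,\qquad\|\boldsymbol\Delta\|_2\lesssim K^{-d},\qquad\|\tilde{\boldsymbol\beta}\|_2\lesssim\|\boldsymbol\beta\|_2.\tag{A.2}$$

**Lemma 1.** Assume (C1).

(a) We have $\bar w_0\asymp1$, $|\sum_l\bar w_l|\lesssim1$, $\sum_l\bar w_l^2\lesssim1$ and $\eta_n\to0$.

(b) Under (3.2), $\sum_{l>m}w_l^2\lesssim m^{-\mu}$ and $\eta_n\lesssim n^{-\mu/4}$.

(c) If $\sum|\gamma_l|<\infty$, then $\sum_l|\bar w_l|\lesssim1$.

(d) Under (C6′) and $\mathbb E|\epsilon_t|^q<\infty$ with $q>2$, both $|\gamma_m|$ and $\sum_{l>m}\gamma_l^2$ are $O(m^{-a(1-2/q)})$.

*Proof.* (a) The function $\sum_l\bar w_le^{il\omega}$ is a Rayleigh quotient of $\mathbf W$, so it lies between two positive constants. This gives the first three claims.

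Let $\mathbf T(h)$ be the $n\times n$ Toeplitz matrix of a function $h$. Let $g=F_m*w$ with $m=\lceil\sqrt n\rceil$. The matrix $\mathbf E=\mathbf T(f)\mathbf T(g)-\mathbf T(fg)$ has bounded norm and at most $2m$ nonzero columns. Since $\mathbf T(g)-\mathbf W=\mathbf W\{\mathbf T(fg-1)+\mathbf E\}$,

$$n^{-1}\|\mathbf T(g)-\mathbf W\|_F^2\lesssim\|g-w\|_2^2+m/n.$$

By the Cauchy–Schwarz inequality on each diagonal, the left side is at least $\sum_l\{(1-|l|/n)g_l-\bar w_l\}^2$. Also $\sum_l(l/n)^2g_l^2\lesssim(m/n)^2$. Hence

$$\eta_n^2\lesssim\Omega_m(w)+n^{-1/2},\qquad\text{where }\ \Omega_m(h)=\sum_l\min(1,l^2/m^2)|h_l|^2.$$

Dominated convergence gives $\eta_n\to0$.

(b) Parseval's identity gives $\Omega_m(h)\asymp m\int_0^{1/m}\|h(\cdot+x)-h\|_2^2\,dx$ for every $m\ge1$. The increments of $w$ are bounded by a constant times those of $f$. Thus $\Omega_m(w)\lesssim\Omega_m(f)\lesssim m^{-\mu}$, and both claims follow.

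(c) Baxter's inequality [21] states that, for positive $f$ with absolutely summable coefficients, the absolute row sums of $\mathbf T(f)^{-1}$ are bounded uniformly in $n$. Average over the rows.

(d) The bound on $\gamma_m$ is the scalar case of (A.1). Next let $\mathbf x=(\epsilon_s)_{1\le s\le m}$, $\mathbf y=(\epsilon_t)_{2m<t\le5m}$ and $\boldsymbol\Gamma=\mathbb E\mathbf x\mathbf y^\top$. Then $\|\boldsymbol\Gamma\|\le\sup f$, so (A.1) gives

$$m\sum_{2m<l\le4m}\gamma_l^2\le\|\boldsymbol\Gamma\|_F^2=\mathbb E\langle\mathbf x,\boldsymbol\Gamma\mathbf y\rangle\lesssim m\,\alpha(m)^{1-2/q}.$$

Divide by $m$ and sum over dyadic blocks. $\square$

**Lemma 2.** Assume (C1)–(C7) and (3.1). With probability tending to one, $\lambda_{\min}(\mathbf Z^\top\mathbf W\mathbf Z)\gtrsim n/K$. Moreover,

$$\|\mathbb E(\hat{\boldsymbol\beta}\mid\mathcal D_n)-\tilde{\boldsymbol\beta}\|_\infty=O_p(\rho_n\|\boldsymbol\Delta\|_\infty),$$

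where $\rho_n=Kn^{-1/2}$ for bounded regressors and $\rho_n=Kn^{-2/5}+K^{1/2}n^{-1/4}$ otherwise. In either case $\rho_n\to0$.

*Proof.* We have $|\mathbf Z_t|\le|\mathbf X_t|$ and $\sum_l\alpha(l)^{1-2/\delta}<\infty$. Applying (A.1) with the Frobenius inner product gives $\mathbb E\|\mathbf Z^\top\mathbf Z-n\mathbf G\|_F^2\lesssim n$. Since $\sqrt n=o(n/K)$, the eigenvalue bound follows.

We may suppose $\boldsymbol\Delta\neq0$. Put $y_t=\mathbf X_t^\top\boldsymbol\Delta(U_t)/\|\boldsymbol\Delta\|_\infty$ and $\mathbf H=\sum_{s,t}W_{st}\mathbf Z_sy_t$. Then $|y_t|\le|\mathbf X_t|$, and $\mathbb E\mathbf H=0$ by (A.2). The spline to be bounded has coefficient vector $\|\boldsymbol\Delta\|_\infty(\mathbf Z^\top\mathbf W\mathbf Z)^{-1}\mathbf H$. It therefore suffices to show $|\mathbf H|=O_p(n\rho_n/K)$.

Let $T=n^{1/(2\delta)}$, or let $T\ge1$ be a fixed bound on $|\mathbf X_t|$ if one exists. Form $\mathbf H'$ after multiplying $\mathbf Z_t$ and $y_t$ by $\mathbf 1\{|\mathbf X_t|\le T\}$. In the bounded case $\mathbf H'=\mathbf H$. In the other case, (C7) gives $\mathbb P(\mathbf H'\ne\mathbf H)\to0$. For unit vectors $\mathbf v$, (C4) and (C7) give $\mathbb E(\mathbf v^\top\mathbf Z_t)^2\lesssim K^{-1}$ and

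$$\mathbb E(\mathbf v^\top\mathbf Z_t)^2\mathbf 1\{|\mathbf X_t|>T\}\lesssim K^{-1}T^{2-2\delta},\qquad\mathbb Ey_t^2\mathbf 1\{|\mathbf X_t|>T\}\lesssim T^{2-2\delta}.$$

As $\|\mathbf W\|\lesssim1$, it follows that

$$|\mathbb E\mathbf H'|=|\mathbb E(\mathbf H-\mathbf H')|\lesssim nK^{-1/2}T^{1-\delta}\le n^{3/4}K^{-1/2}.$$

Let $\mathbf Z_t^\circ$ and $y_t^\circ$ be the truncated variables after centering. By (A.1) and $a(1-1/\delta)>2$, each of $|\mathbb E\langle\mathbf Z_s^\circ,\mathbf Z_t^\circ\rangle|$, $|\mathbb E\mathbf Z_s^\circ y_t^\circ|$ and $|\mathbb Ey_s^\circ y_t^\circ|$ is $O\{(1+|s-t|)^{-2}\}$. The two terms of $\mathbf H'$ that are linear in the centered variables thus have second moment $O(|\mathbf W\mathbf 1|^2)=O(n)$. The total variance of the bilinear term is

$$\sum_{s,t,s',t'}W_{st}W_{s't'}\Big\{\mathbb E\langle\mathbf Z_s^\circ,\mathbf Z_{s'}^\circ\rangle\,\mathbb Ey_t^\circ y_{t'}^\circ+\langle\mathbb E\mathbf Z_s^\circ y_{t'}^\circ,\mathbb E\mathbf Z_{s'}^\circ y_t^\circ\rangle+\mathcal C_{sts't'}\Big\},$$

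where $\mathcal C_{sts't'}=\sum_i\operatorname{cum}(Z_{si}^\circ,y_t^\circ,Z_{s'i}^\circ,y_{t'}^\circ)$. Since $2|W_{st}W_{s't'}|\le W_{st}^2+W_{s't'}^2$, the first two terms contribute $O(\|\mathbf W\|_F^2)=O(n)$. So do the cumulants with four equal indices.

For the other cumulants, split the ordered indices at their largest gap $l\ge1$. Replacing the later group of variables by an independent copy makes the cumulant vanish. By (A.1), this replacement changes $\mathbb E\{\langle\mathbf Z_s^\circ,\mathbf Z_{s'}^\circ\rangle y_t^\circ y_{t'}^\circ\}$, and each of the three products of second moments, by at most a constant times

$$\min\{\alpha(l)^{1-2/\delta},\,T^4\alpha(l)\}.$$

In the bounded case this is $O(l^{-a})$. Otherwise it is at most $n^x\alpha(l)^{1-2/\delta+x}$ for each $x\in[0,2/\delta]$. Taking $x=(\delta-2)/\{\delta(\delta-1)\}\le1/5$ gives $O(n^{1/5}l^{-a'})$, with $a'=a(\delta-2)/(\delta-1)>2$.

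If $m\le l<2m$, all four indices lie within $6m$ of each other. The rows of $\mathbf W$ have bounded Euclidean norm, so the sum of $|W_{st}W_{s't'}|$ over such indices is $O(n\cdot\sqrt m\cdot m\cdot\sqrt m)=O(nm^2)$. Summing over dyadic $m$ shows that $\mathbb E|\mathbf H'-\mathbb E\mathbf H'|^2$ is $O(n)$ in the bounded case and $O(n^{6/5})$ otherwise. This proves the lemma. $\square$

**Lemma 3.** In each case of Theorem 3.1, $\|\boldsymbol\Delta\|_\infty\lesssim\Lambda K^{-d}$.

*Proof.* Write $A=\bar w_0A_0+A_1$, where $\bar w_0A_0$ is the term with $l=0$. Let $\mathbf g$ have $j$-th component $B_k$ and all other components zero. We first show that

$$|A_1(\mathbf g,\mathbf h)|\lesssim\Lambda K^{-1}\|\mathbf h\|_2.\tag{A.3}$$

Take $\|\mathbf h\|_2=1$, and put $x_t=X_{tj}B_k(U_t)$ and $y_t=\mathbf X_t^\top\mathbf h(U_t)$. By (C4) and (C7), for $s\ne t$,

$$\mathbb E|x_s|+\mathbb Ex_s^2+\mathbb E|x_s|y_t^2\lesssim K^{-1},\qquad\mathbb E|x_sx_t|\lesssim K^{-2},\qquad\mathbb Ey_t^2\lesssim1.\tag{A.4}$$

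By Lemma 1(a), the means contribute $O(K^{-1})$ to $A_1$. Centering preserves (A.4), so we now take $x_t$ and $y_t$ to be centered. We treat positive lags; negative lags follow by reversing time.

The Cauchy–Schwarz inequality and (A.4) give $|\mathbb Ex_0y_l|\lesssim K^{-1}$. With Lemma 1(c), this proves (A.3) in case (ii).

For the other cases, fix an integer $m\ge L$. Let $v_l=\bar w_l\mathbf 1\{2m<l\le4m\}$ and $D_m=\sum_lv_l\mathbb Ex_0y_l$. By stationarity,

$$mD_m=\mathbb E\langle\mathbf z,\mathbf y\rangle,\qquad\mathbf y=(y_t)_{2m<t\le5m},\quad z_t=\sum_{s=1}^mv_{t-s}x_s.$$

Put $\Xi=\sum_{s=1}^m|x_s|$, so that $|\mathbf z|\le|\mathbf v|\,\Xi$. By (A.4), $\mathbb E\,\Xi|\mathbf y|^2\lesssim m^2/K$ and $\mathbb E\,\Xi^2\lesssim m/K+m^2/K^2$. Since $K=L^{a+1}$ and $a>2$,

$$(m^{-a}\mathbb E\,\Xi^2)^{1/4}\lesssim\sqrt{m/K}\,\vartheta_m,\qquad\vartheta_m=(L/m)^{3/4}+m^{-a/4}.$$

Split $\mathbf y$ according to whether $|\mathbf y|\le T$, and apply (A.1) with $(q_1,q_2)=(2,\infty)$ to the bounded part. As $\mathbb E\mathbf z=0$, we obtain for every $T>0$

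$$m|D_m|\lesssim|\mathbf v|\Big\{T(m^{-a}\mathbb E\,\Xi^2)^{1/2}+\frac{m^2}{KT}\Big\}.$$

Optimizing over $T$ gives

$$|D_m|\lesssim K^{-1}\vartheta_m\sqrt m\,|\mathbf v|.\tag{A.5}$$

In case (iii), let $\mathbf y^*$ be a copy of $\mathbf y$ that is independent of $x_1,\dots,x_m$ and satisfies $\mathbb P(\mathbf y^*\ne\mathbf y)\lesssim m^{-a}$. Put $G_s=\sum_tv_{t-s}(y_t-y_t^*)$. Then $mD_m=\sum_s\mathbb Ex_sG_s$, and (A.4) gives $\mathbb E|x_s|G_s^2\lesssim K^{-1}(\sum_l|v_l|)^2$. Two applications of the Cauchy–Schwarz inequality yield

$$|D_m|\le\frac1m\big(\mathbb E\,\Xi\,\mathbf 1\{\mathbf y^*\ne\mathbf y\}\big)^{1/2}\Big(\sum_s\mathbb E|x_s|G_s^2\Big)^{1/2}\lesssim K^{-1}\vartheta_m\sum_l|v_l|.\tag{A.6}$$

Let $m_0=\lceil L\rceil$. The lags $l\le2m_0$ contribute $O[K^{-1}\{S(2m_0)+\sqrt L\,\eta_n\}]$. The remaining lags are covered by $m=m_0,2m_0,4m_0,\dots$. In both (A.5) and (A.6), the part $m^{-a/4}$ of $\vartheta_m$ contributes $O(K^{-1})$ in total, because $|\mathbf v|\lesssim1$ and $a>2$.

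In case (iii), insert $\sum_l|v_l|\le\sum_{2m<l\le4m}|w_l|+\sqrt{2m}\,\eta_n$ into (A.6) and sum over $m$. In case (i), Lemma 1(b) gives $\eta_n\lesssim L^{-\mu/2}$, $|\mathbf v|\lesssim L^{-\mu/2}$ and $S(2m_0)\lesssim L^{(1-\mu)/2}=K^\kappa$; now sum (A.5). This proves (A.3) in both cases.

Choose a spline $\boldsymbol\beta^*$ with $\|\boldsymbol\beta-\boldsymbol\beta^*\|_\infty\lesssim K^{-d}$. By (A.2) and (A.3),

$$A_0(\mathbf g,\tilde{\boldsymbol\beta}-\boldsymbol\beta^*)=A_0(\mathbf g,\boldsymbol\beta-\boldsymbol\beta^*)+A_1(\mathbf g,\boldsymbol\Delta)/\bar w_0=O(\Lambda K^{-d-1}).$$

As $j$ and $k$ vary, the left sides form the product of $\mathbf G$ with the coefficient vector of $\tilde{\boldsymbol\beta}-\boldsymbol\beta^*$. By the band matrix theorem, $\mathbf G^{-1}$ has absolute row sums $O(K)$. Hence $\|\tilde{\boldsymbol\beta}-\boldsymbol\beta^*\|_\infty\lesssim\Lambda K^{-d}$, and the lemma follows. $\square$

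**Lemma 4.** For suitable constants, the design in Example 4.1 has the properties stated in Theorem 3.2. For all large $K$ we have $\beta^{(K)}\in\mathcal H_d$ and, with $\beta=\beta^{(K)}$,

$$\tilde\beta(u_0)\ge K^{-d}\{cS(L)-C(1+\sqrt L\,\eta_n)\}.$$

*Proof.* **Step 1: the design.** The process is stationary. Given $(\xi_s)_{s<t}$, the variable $U_t$ has density $1+\theta_t\in[1/2,3/2]$, which implies (C2) and (C4). Conditions (C3) and (C7) are trivial. Also, $U_t=\xi_t$ if $\xi_t\le1/2$, and $U_t>1/2$ otherwise.

For $l\ge1$, the expected number of $s\le0$ that reach $l$ is at most
$$\sum_{j:L_j\ge l}2^{1-j}L_j\lesssim l^{-a}.$$
If there is no such $s$, then $(U_t)_{t\ge l}$ equals the sequence constructed by ignoring all $s\le0$. That sequence is independent of $(U_t)_{t\le0}$. The absolute regularity coefficients are therefore $O(l^{-a})$. Choose $j_0$ so that $\sum_{j\ge j_0}2^{1-j}L_j\le1/2$.

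The reflection $\xi_s\mapsto1/2-\xi_s$ on $[0,1/2]$ preserves the law of $\xi_s$ and the set of times reached by $s$. It reverses the sign in (4.1). Hence $\mathbb E\theta_t=0$, so $U_t$ is uniform. For the same reason, for $l\ge1$,

$$\mathbb E(\theta_l\mid\xi_0)=\tfrac12\pi_l\operatorname{sgn}(w_l)\sum_{j:L_j\ge l}\phi_j(\xi_0)\psi_j,$$

where $\pi_l\in[1/2,1]$ is the probability that no $s\ne0$ reaches $l$.

If $g$ is supported in $[0,1/2]$, then $g(U_0)=g(\xi_0)$ is independent of the past. Consequently,

$$A(g,\Delta)=\bar w_0\langle g,\Delta\rangle+\sum_{l\ne0}\bar w_l\int g\int\Delta+\frac12\sum_jT_j\langle g,\phi_j\rangle\langle\Delta,\psi_j\rangle,\tag{A.7}$$

where $T_j=\sum_{1\le l\le L_j}\pi_l\bar w_l\operatorname{sgn}(w_l)$. The number $T_j$ lies within $\sqrt{L_j}\,\eta_n$ of the interval $[S(L_j)/2,S(L_j)]$.

**Step 2: a test spline.** Until $M$ is fixed in Step 4, all constants are independent of it. Let $\mathbf B=(B_1,\dots,B_K)^\top$ and $g_0(u)=\mathbf B(u)^\top\mathbf G^{-1}\mathbf B(u_0)$. Since $U_t$ is uniform, $\langle g_0,h\rangle=h(u_0)$ for every spline $h$.

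Obtain $g$ from $g_0$ by deleting the B-splines not supported in $[0,1/4]$. For large $K$, the spline and band matrix bounds give

$$|g(u)|\lesssim Ke^{-cK|u-u_0|},\qquad\|g-g_0\|_2\lesssim1,\qquad g(u_0)\gtrsim K,\qquad\|g'\|_\infty\lesssim K^2.$$

Choose $C_0$ so that $g\gtrsim K$ within distance $2/(C_0K)$ of $u_0$. Then

$$\langle g,\phi_j\rangle\asymp2^{J-j}\quad(j\ge J),\qquad|\langle g,\phi_j\rangle|\lesssim\exp(-c2^{J-j})\quad(j<J).\tag{A.8}$$

**Step 3: the approximation error.** The Hölder norm of $\psi_j$ is $O\{(M2^j)^d\}$. Since $r>d$, a small $c_0$ ensures $\beta^{(K)}\in\mathcal H_d$. By (4.2) and (A.2), both $\|\tilde\beta\|_2$ and $\|\Delta\|_2$ are $O(h_K)$.

The $\psi_j$ share one positive $L_2$ norm. They are orthogonal, because a shift by half the period of $\psi_j$ reverses its sign and preserves $\psi_i$ for $i>j$.

By equivalence of norms on polynomials in each knot interval, the total variation of $\tilde\beta^{(r-1)}$ is $O(K^r\|\tilde\beta\|_2)$. Integrating by parts $r$ times gives

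$$|\langle\tilde\beta,\psi_j\rangle|\lesssim(M2^j)^{-r}K^rh_K\lesssim M^{-r}2^{r(J-j)}h_K.$$

For large $M$, it follows that

$$\langle\Delta,\psi_j\rangle\asymp2^{r(J-j)}h_K\quad(j\ge J),\qquad|\langle\Delta,\psi_j\rangle|\lesssim M^{-r}2^{r(J-j)}h_K\quad(j<J).\tag{A.9}$$

**Step 4: conclusion.** The products $\langle g,\phi_j\rangle\langle\Delta,\psi_j\rangle$ are positive for $j\ge J$, and $S(L_j)\le S(L_J)$ for $j<J$. Moreover, $L\le L_J\lesssim L$. Thus (A.8) and (A.9) show that the last sum in (A.7) is at least

$$h_K\{(c-CM^{-r})S(L_J)-C\sqrt L\,\eta_n\}.$$

Fix $M$ with $CM^{-r}\le c/2$. The left side of (A.7) is zero, and the second term on the right is $O(h_K)$. As $g$ and $\beta$ have disjoint supports, $\langle g,\Delta\rangle=-\tilde\beta(u_0)+O(h_K)$. The claim follows from $\bar w_0\asymp1$ and $h_K\asymp K^{-d}$. $\square$

**Lemma 5.** For large $Q$, the function $f$ in (4.3) satisfies $1\le f\le1+\tau$, (3.2), and $S(x)\gtrsim x^{(1-\mu)/2}$ for all large $x$. The process (4.4) has spectral density $f$ and a finite $q$-th moment. It is absolutely regular with coefficients $O(l^{-a})$.

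*Proof.* The frequencies $l$ of $P_m$ satisfy $m/2<|l|<2m$. Its Fourier coefficients have modulus at most $N^{-1/2}$, and $\int|P_m|\le1$. Also,

$$0\le f_m\le2m^{-\nu},\qquad\int f_m=\frac{m^{-\nu}}k\lesssim m^{\nu-\mu},\qquad\int f_m^2\lesssim m^{-\mu}.$$

Summing over $m$ gives $1\le f\le1+CQ^{-\nu}$. Only the terms with $2m>x$ affect lags beyond $x$, which gives (3.2).

On $|\omega|\le\pi/k$ we have $F_k\ge4k/\pi^2$. Since $\int R_N^2=1/4$, it follows that $\int P_m^2\ge4k/\pi^4$. As $P_m$ is orthogonal to $F_k$, we obtain $\int P_mf_m\ge4\pi^{-4}m^{-\nu}$.

Put $f_-=1+\sum_{m'<m}f_{m'}$ and $f_+=\sum_{m'>m}f_{m'}$. Then

$$w=\frac1{f_-}-\frac{f_m+f_+}{ff_-},\qquad\Big\|\frac1{ff_-}-1\Big\|_\infty\le CQ^{-\nu},\qquad\|f_+\|_\infty\le C(mQ)^{-\nu},$$

with $C$ independent of $m$ and of large $Q$.

Bernstein's inequality bounds the derivative of a trigonometric polynomial by its degree times its supremum. It gives $\|(1/f_-)'\|_\infty\le C(m/Q)^{1-\nu}$. By Jackson's theorem, $1/f_-$ is uniformly within $Cm^{-1}\|(1/f_-)'\|_\infty$ of a trigonometric polynomial of degree at most $m/2$. That polynomial is orthogonal to $P_m$. Therefore

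$$2N^{-1/2}S(2m)\ge-\int P_mw\ge m^{-\nu}\big(4\pi^{-4}-CQ^{-\nu}-CQ^{\nu-1}\big).$$

For large fixed $Q$, we obtain $S(2m)\gtrsim m^{-\nu}\sqrt{m/k}\ge m^{(1-\mu)/2}$. Monotonicity of $S$ extends this to all large $x$.

Each sequence $\sigma_{mt}\zeta_{mt}$ is uncorrelated with variance one, so the $m$-th layer in (4.4) has spectral density $f_m$. The variable $m^{-a}\sigma_{mt}^2$ is binomial with mean $m^{-a}\le1$. Hence $\|\sigma_{mt}^2\|_{L^{q/2}}\lesssim m^{a(1-2/q)}$.

Given the variables $\chi$, the layer is Gaussian. By Minkowski's inequality, its squared $L^q$ norm is at most a constant times

$$m^{a(1-2/q)}\sum_lc_{ml}^2\lesssim m^{a(1-2/q)+\nu-\mu}.$$

The exponent is negative, so (4.4) converges in $L^q$ and has spectral density $f$.

Finally, set to zero all $\chi_{ms}$ with $s\le0$. The resulting errors at positive times are independent of $(\epsilon_t)_{t\le0}$. They equal $\epsilon_t$ for all $t\ge l$, unless $\chi_{ms}=1$ for some $m>l/3$ and $-3m<s\le0$. This event has probability at most $3\sum_{m>l/3}m^{-a}\lesssim l^{-a}$. $\square$

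**Proof of Theorem 3.1.**

We have $\mathrm{Bias}=\{\mathbb E(\hat{\boldsymbol\beta}\mid\mathcal D_n)-\tilde{\boldsymbol\beta}\}-\boldsymbol\Delta$, so Lemmas 2 and 3 give the bias bound.

On the event in Lemma 2, $\|(\mathbf Z^\top\mathbf W\mathbf Z)^{-1}\mathbf Z^\top\mathbf W\|^2\lesssim K/n$. Since $\|\mathbf V\|\lesssim1$, every $\hat b_{jk}$ has conditional variance $O(K/n)$. So does every convex combination $\hat\beta_j(u)$, and the pointwise bound follows. For Gaussian errors, a union bound over the $pK$ coefficients gives the uniform bound. $\square$

**Proof of Theorem 3.2.**

Use Example 4.1. Lemma 3 with $\mu=0$ gives $\|\Delta\|_\infty\lesssim K^{1/6-d}$. Since $\beta(u_0)=0$, Lemma 2 yields

$$\mathrm{Bias}(u_0)=\tilde\beta(u_0)+O_p(K^{7/6-d}n^{-1/2})=\tilde\beta(u_0)+o_p(K^{-d}).$$

Now apply Lemma 4. $\square$

**Proof of Corollary 3.1.**

Sufficiency is Theorem 3.1(ii). For necessity, suppose $\sum|\gamma_l|=\infty$. By Wiener's lemma, the reciprocal of a nonvanishing absolutely convergent Fourier series is again absolutely convergent. Hence $\sum|w_l|=\infty$.

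Let $K\to\infty$ so slowly that $K^3/n\to0$, $\sqrt L\,\eta_n\le1$ and $\sqrt{K/n}\le K^{-d}$. Theorem 3.2 gives $K^d\,\mathrm{Bias}(u_0)\to\infty$ in probability, whereas the stochastic error is $O_p(K^{-d})$. $\square$

**Proof of Theorem 3.3.**

Combine the two examples. The couplings in Lemmas 4 and 5 can be applied together, which gives (C6′). The arguments below apply equally to (4.4) and to Gaussian errors.

(i) Lemma 5 gives $S(L)\gtrsim K^\kappa$, and Lemma 1(b) gives $\sqrt L\,\eta_n=o(K^\kappa)$. Hence $\tilde\beta(u_0)\gtrsim K^{\kappa-d}$ by Lemma 4. Lemmas 2 and 3 show that $\mathrm{Bias}(u_0)-\tilde\beta(u_0)=o_p(K^{\kappa-d})$.

For (ii) and (iii), note that either error process is symmetric, and is the sum of standard Gaussian white noise and an independent process. Condition on a design of full rank, and put $n_k=\sum_tB_k(U_t)$. Jensen's inequality gives $\mathbf Z^\top\mathbf Z\preceq\operatorname{diag}(n_k)$. By the Gauss–Markov theorem, the white noise contributes a covariance of at least $(\mathbf Z^\top\mathbf Z)^{-1}$ to $\hat{\mathbf b}$. Thus

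$$\hat{\mathbf b}\overset d=\mathbf R+(n_k^{-1/2}\zeta_k)_{k\le K},\tag{A.10}$$

where the $\zeta_k$ are independent standard normal variables, independent of $\mathbf R$. By splitting the sequence $K$, we may treat the two ranges in each part separately.

(ii) If $K\le n^{1/(2d'+1)}$, then $K^2/n\to0$ and (i) applies. By symmetry, the error at $u_0$ is at least the bias with conditional probability at least $1/2$.

If $K>n^{1/(2d'+1)}$, choose $k$ with $B_k(u_0)\ge1/r$. Since $\mathbb En_k\lesssim n/K$, we have $n_k\le Cn/K$ with probability at least $0.9$. On this event, (A.10) gives $|\hat\beta(u_0)-\beta(u_0)|\ge c\sqrt{K/n}$ with conditional probability at least $0.9$. Both ranges give the claim.

(iii) If $K\le(n/\log n)^{1/(2d'+1)}$, the stochastic error at $u_0$ is $O_p(\sqrt{K/n})=o_p(K^{-d'})$, and (i) gives the claim.

Otherwise, let $\beta^*$ be a best uniform spline approximation to $\beta$, with coefficients $b_k^*$. Then

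$$2\|\hat\beta-\beta\|_\infty\ge\|\hat\beta-\beta^*\|_\infty\gtrsim\max_k|\hat b_k-b_k^*|.$$

Since $\sum_kn_k=n$, at least $K/2$ indices satisfy $n_k\le2n/K$. Among intervals of a given length, a centered normal variable gives the most mass to the centered one. Conditioning on $\mathbf R$ in (A.10) therefore yields

$$\mathbb P\Big\{\max_k|\hat b_k-b_k^*|\le\sqrt{K\log K/(2n)}\ \Big|\ \mathcal D_n\Big\}\le\mathbb P\big(|\zeta_1|\le\sqrt{\log K}\big)^{K/2}\to0.$$

In this range $\sqrt{K\log K/n}\gtrsim(\log n/n)^{d'/(2d'+1)}$, which completes the proof. $\square$

**Proof of Corollary 3.2.**

Condition (3.2) holds for every $\mu\in[0,1)$ with $\mu\le a(1-2/q)$, by Lemma 1(d) if $q>2$ and by (C1) if $q=2$. Theorem 3.1(i) then shows that the infimum is at most $\kappa^*$. If $\kappa^*>0$, apply Theorem 3.3(i) and let $\mu$ decrease to $a(1-2/q)$. $\square$
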